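\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\ave}{ave}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{\bf The price of robust functional estimation on a grid in the multivariate partial linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levine (2017) estimates the functional component of a partial linear model on a $q$-dimensional grid by treating the linear component as part of the error. His risk bounds over Besov balls $B^{\alpha}_{s,t}$ need only a moment of arbitrarily small order, but they restrict the smoothness in terms of the dimension. We determine how far such bounds can be extended. The signal consists of cell averages of the function and the loss is squared error on the grid. We assume independent symmetric covariates and a combined error with median zero whose density is bounded above and below near zero. For $s\ge1$, the classical rate $n^{-2\alpha/(2\alpha+q)}$ is then attainable, however small the order of the moment, if and only if $2\alpha^{2}/\{q(2\alpha+q)\}\ge 1/s-1/2$. Below this threshold we find the minimax rate, with no logarithmic gap, whenever consistent estimation is possible. It depends on the tails of the errors and not on those of the covariates, while estimators that absorb the linear component into the error pay for both. We also find the best rate on every rougher ball among estimators that are rate optimal on a fixed smooth ball. This rate can be polynomially slower than the minimax rate, and it does not improve when the errors happen to be normal. It is attained by one polynomial-time estimator, which uses the constants of the error class but not those of the ball. For total variation balls in dimension $q\ge2$ and errors with $\gamma>2$ moments, the minimax rate is $n^{-(\gamma-2)/\{q(\gamma-1)\}}$.
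\end{abstract}

\section{Introduction}\label{intro}

We study the partial linear model
\begin{equation}\label{model1}
Y_{\bi}=a+X_{\bi}'\beta+f(U_{\bi})+\xi_{\bi},
\end{equation}
where $U_{\bi}$ runs over an equispaced grid of $n$ points in $[0,1]^{q}$, the covariates $X_{\bi}\in\bR^{p}$ are random, and the laws of $X_{\bi}$ and $\xi_{\bi}$ are unknown. The object of interest is $f$. As in \citet{levine}, we take $a=0$.

\citet{levine} merges the linear component and the error into $\rho_{\bi}=X_{\bi}'\beta+\xi_{\bi}$, takes medians of the responses over bins, and applies wavelet block thresholding to the medians. His Theorem 3.1 bounds the integrated risk over a Besov ball $B^{\alpha}_{s,t}(M)$ by the classical rate $n^{-2\alpha/(2\alpha+q)}$, with an extra logarithmic factor if $s<2$. A moment of any positive order suffices, but the theorem requires
\begin{equation}\label{old}
\frac{3}{2q}\min\Big(\alpha-\frac qs,\,1\Big)>\frac{2\alpha}{2\alpha+q}.
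\end{equation}
This forces $\alpha>q/6$, and no $\alpha$ satisfies it when $q\ge6$. For $q=1$ the method is due to \citet{bcz}, who assume $(2\alpha^{2}-\alpha/3)/(2\alpha+1)>1/s$. For symmetric errors, \citet{cz} relax this to $2\alpha^{2}/(2\alpha+1)>1/s$. All of these are sufficient conditions for particular procedures. They leave open whether robustness itself requires any smoothness.

Our goal is to settle this question. The answer lies in the range $\alpha<q/s$, where a Besov ball contains unbounded functions and point values are not defined. We therefore read $f(U_{\bi})$ as the average of $f$ over the grid cell of $U_{\bi}$, and we measure the squared error on the grid, as is usual in image denoising. Under Assumption \ref{asm} below, and for $s\ge1$, the classical rate is attainable for every order of the moment if and only if
\begin{equation}\label{new}
\frac{2\alpha^{2}}{q(2\alpha+q)}\ \ge\ \frac1s-\frac12 .
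\end{equation}
For $s\ge2$ this is no restriction. For $s<2$ the smoothness must grow linearly with the dimension; at $s=1$ the condition is $\alpha\ge q(1+\sqrt5)/4$. When \eqref{new} fails, three separate costs can appear, and we determine each of them up to a constant factor.
\begin{enumerate}
\item \emph{Heavy tails.} Let $w=\alpha+q(1/2-1/s)$. If the errors have $\gamma$ moments, the classical rate is attainable exactly when $\gamma w\ge2\alpha$. Otherwise a power of $n$ is lost.
\item \emph{Ignoring the covariates.} Their tails do not enter the minimax rate. For estimators based on the responses alone, as Levine's is, $\gamma$ is replaced by the number of moments of $\rho_{\bi}$.
\item \emph{Adaptation.} An estimator that is rate optimal on a smooth ball under $\gamma$ moments can lose a further power of $n$ on rough balls. It incurs the whole loss even when the errors are normal.
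\end{enumerate}
All three arise because a tall spike of $f$ in one cell cannot be told from an outlier. They are specific to the loss on the grid. In integrated loss, \eqref{new} is again necessary and sufficient for the classical rate, but the obstruction is then the resolution of the grid and is present for normal errors too (Proposition \ref{integrated}).

Several earlier results are close to ours. For normal errors, the classical rate over Besov bodies with $w>0$ is due to \citet{dj}, and the discretization error $n^{-2w/q}$ in integrated loss is familiar; see \citet{js}. The rate over total variation balls on a grid, $n^{-1/q}$ up to logarithms for $q\ge2$, was found by \citet{hr} and \citet{swt}. \citet{ah} give moment conditions under which wavelet thresholding behaves as in the normal case, and use median filtering for heavier tails. \citet{pc1,pc2} analyze quantile versions of dyadic CART and total variation denoising without moments; their bounds carry logarithmic factors and involve a Huber-type loss or a bound on the signal. \citet{ln} study minimax rates under heavy tails for random design and population loss. The comparison of spikes with outliers is known from the sparse vector model, where \citet{ccnt} obtain minimax rates under polynomial tails. Our lower bound for adaptation is a constrained risk inequality in the spirit of \citet{bl}. We are not aware of earlier matching bounds in squared error for unbounded Besov or total variation balls under moment conditions, or of earlier results on the second and third costs.

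Section \ref{Section2} states the assumptions and defines the estimator. Section \ref{Section3} contains the main results and Section \ref{Section4} a short discussion. The proofs are in the Appendix.

\section{General approach to estimation of an unbounded functional component}\label{Section2}

\subsection{Sampling scheme and assumptions}

Let $q,p\ge1$ be fixed and $n=2^{Jq}$. The sites are the multivariate indices $\bi\in\{0,\ldots,2^{J}-1\}^{q}$. The point $U_{\bi}=\bi/(2^{J}-1)$ lies in the cell $2^{-J}(\bi+[0,1]^{q})$, and $f_{\bi}$ denotes the average of $f$ over this cell. We observe $X_{\bi}$ and
\begin{equation}\label{model2}
Y_{\bi}=f_{\bi}+X_{\bi}'\beta+\xi_{\bi}=f_{\bi}+\rho_{\bi}.
\end{equation}
We also write $f$ for the array $(f_{\bi})$. For an array $v$, put
\[
\|v\|_{s,n}=\Big(\frac1n\sum_{\bi}|v_{\bi}|^{s}\Big)^{1/s},\qquad \|v\|_{n}=\|v\|_{2,n},\qquad N_{v}(x)=\#\{\bi:|v_{\bi}|>x\}.
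\]
The loss is $\|\hat f-f\|_{n}^{2}$. An estimator is called \emph{blind} if it is a function of the responses alone.

Fix $0<\gamma_{0}\le\gamma<\infty$ and positive constants $\eps_{1},\eps_{2},\Gamma$.

\begin{asm}\label{asm}
The sequences $(X_{\bi})$ and $(\xi_{\bi})$ are i.i.d.\ and independent of each other, and $X_{\bi}$ has the same law as $-X_{\bi}$. The variable $\rho_{\bi}$ has median zero, and on $[-\eps_{2},\eps_{2}]$ it has a density with values in $[\eps_{1},1/\eps_{1}]$. Finally,
\[
\bE|\rho_{\bi}|^{\gamma_{0}}\le\Gamma,\qquad \bE|\xi_{\bi}|^{\gamma}\le\Gamma .
\]
\end{asm}

Let $\cG$ be the set of all choices of $\beta$ and of the two laws that satisfy Assumption \ref{asm}. The case $\gamma_{0}<\gamma$ allows the covariates to have heavier tails than the errors. Compared with \citet{levine}, we drop the smoothness conditions on the density and weaken ellipticity to symmetry.

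By the \emph{normal model} we mean $\beta=0$ with standard normal $X_{\bi}$ and $\xi_{\bi}$. We always take $\eps_{1}<\phi(\eps_{2})$ and $\Gamma>\max\{1,\int|x|^{\gamma}\phi(x)\,dx\}$, where $\phi$ is the standard normal density. The normal model then satisfies the numerical bounds of Assumption \ref{asm} strictly.

\subsection{A projection procedure for the binned model}

Fix an integer $r\ge1$. A polynomial will always have degree at most $r$ in each variable. A dyadic cube of level $j$ has side $2^{-j}$ and is identified with the sites whose cells it contains. For a partition $\Pi$ of the sites into dyadic cubes, $\bV_{\Pi}$ is the space of arrays that are polynomial in $\bi$ on each cube of $\Pi$. There is a constant $\Lambda=\Lambda(q,r)\ge1$ such that
\begin{equation}\label{poly}
\max_{D}|P|\le\Lambda\,\ave_{D}|P|
\end{equation}
for all polynomials $P$ and dyadic cubes $D$, where the maximum and the average are over the sites of $D$. For cubes with many sites this follows from the equivalence of norms on polynomials and a Riemann sum approximation. For cubes with a bounded number of sites it is trivial.

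\medskip
\noindent\emph{Step 1: local fits.} Let $\kappa_{l}=2^{lq}$, and let $L$ be the least $l\ge1$ with $\kappa_{l}\ge\log n$. For $1\le l\le L$, fit a polynomial to the responses by least absolute deviations on each dyadic cube with $\kappa_{l}$ sites. Denote the fitted value at $\bi$ by $Q_{l,\bi}$, and put
\[
I_{l,\bi}=[Q_{l,\bi}-b_{l},\,Q_{l,\bi}+b_{l}],\qquad b_{l}=4\Lambda\,\Gamma^{1/\gamma_{0}}\big(2n^{6/\kappa_{l}}\big)^{4\Lambda/\gamma_{0}} .
\]
Note that $b_{l}\ge1$, and that $b_{L}\le\bar b$ for a constant $\bar b$. For a large fixed $l$, the radius $b_{l}$ grows like an arbitrarily small power of $n$.

\medskip
\noindent\emph{Step 2: a constrained global fit.} Let $(\tilde\Pi,\tilde f)$ minimize
\[
\sum_{\bi}|Y_{\bi}-g_{\bi}|+K|\Pi|
\]
over all $\Pi$ and all $g\in\bV_{\Pi}$ with $\max_{\bi}|g_{\bi}-Q_{L,\bi}|\le b_{L}+2$. The constant $K$ depends only on $q,r,\eps_{1},\eps_{2},\gamma_{0},\Gamma$ and is fixed in the proof of Proposition \ref{trunc}.

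\medskip
\noindent\emph{Step 3: projection through the scales.} Project $\tilde f_{\bi}$ onto $I_{L,\bi}$, project the result onto $I_{L-1,\bi}$, and continue down to $I_{1,\bi}$. Call the outcome $\check f_{\bi}$.

\medskip
\noindent\emph{Step 4: single sites.} This step is omitted if $\gamma\le2$. Let $H$ be the orthogonal projection onto the column space of the $n\times p$ covariate matrix, and let $Y^{\circ}=Y-HY$. Project $\check f_{\bi}$ onto $[Y^{\circ}_{\bi}-\hat\tau,\,Y^{\circ}_{\bi}+\hat\tau]$, where $\hat\tau$ is chosen as follows. Put
\[
\lambda=\frac{2r}{2r+q},\qquad \bar\tau=n^{\lambda/(\gamma-2)},\qquad k(\tau)=6\Gamma n\tau^{-\gamma}+\frac{2\bar\tau}{\tau},
\]
and let $\cT$ consist of the numbers $\bar\tau2^{-m}$, $m=0,1,\ldots$, that are at least $4b_{L}$. Then $\hat\tau$ is the smallest $\tau\in\cT$ with
\begin{equation}\label{trigger}
N_{Y^{\circ}-\check f}(4\tau)>4k(\tau),
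\end{equation}
and $\hat\tau=\bar\tau$ if there is none. The radius is thus lowered only when there are more large residuals than the errors could account for.

\medskip
Finally, truncate all values to $[-n^{2},n^{2}]$. The result is our estimator $\hat f_{n}$. Its blind version is obtained by putting $H=0$ and replacing $\gamma$ by $\gamma_{0}$.

The criterion and the constraint in Step 2 separate over cubes. One linear program per dyadic cube, followed by bottom-up pruning, solves that step, so $\hat f_{n}$ can be computed in polynomial time.

Step 2 is a constrained form of the quantile dyadic CART of \citet{pc1}, which builds on \citet{donoho}; for least squares, a penalty without a logarithm is used by \citet{akakpo}. Step 3 is related to the nested confidence intervals of \citet{gn} and the median pyramids of \citet{dy}. Rule \eqref{trigger} is modelled on false discovery rate thresholding \citep{abdj}.

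\section{Minimax rates and adaptivity of the procedure}\label{Section3}

Let $0<\alpha\le r$ and $1\le s,t\le\infty$. With $\omega_{r+1}(f,\cdot)_{s}$ the $L_{s}$ modulus of smoothness of order $r+1$ on $[0,1]^{q}$, the Besov norm is
\[
\|f\|_{B^{\alpha}_{s,t}}=\|f\|_{s}+\Big\|\big(2^{j\alpha}\omega_{r+1}(f,2^{-j})_{s}\big)_{j\ge0}\Big\|_{\ell_{t}},
\]
and $B^{\alpha}_{s,t}(M)$ is the ball of radius $M>0$. For $s\le2$ put $w=\alpha+q(1/2-1/s)$ and
\[
G_{n}=n^{-\frac{2\alpha}{2\alpha+q}},\qquad W_{n}=n^{-\frac{2w}{q}},\qquad
V_{n}(\gamma)=n^{-\frac{s\alpha}{q}\cdot\frac{\gamma-2}{\gamma-s}},\qquad S_{n}(\gamma)=n^{\frac{2\lambda}{\gamma-2}-1}.
\]
The last two formulas apply when $\gamma>2$; for $\gamma\le2$ we set $V_{n}(\gamma)=S_{n}(\gamma)=\infty$. For $s>2$, all these quantities, including $w$, take their values at $s=2$. Define
\begin{align*}
R_{n}(\gamma)&=G_{n}+\min\{W_{n},\,V_{n}(\gamma)\},\\
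R^{\rm ad}_{n}(\gamma)&=G_{n}+\min\{W_{n},\,V_{n}(\gamma)+S_{n}(\gamma)\}.
\end{align*}
Here $W_{n}$ is the loss from missing the tallest spike that the ball allows. The term $V_{n}$ comes from many spikes that imitate outliers in both height and frequency. The term $S_{n}$ comes from a single spike that imitates a rare outlier.

In what follows, $n$ is large and constants may depend on all fixed parameters, but not on $n$.

\begin{thm}\label{minimax}
If $\gamma>2$ or $w>0$, then
\[
\inf_{\hat f}\ \sup_{\cG}\ \sup_{f\in B^{\alpha}_{s,t}(M)}\bE\|\hat f-f\|_{n}^{2}\asymp R_{n}(\gamma).
\]
If $\gamma\le2$ and $w\le0$, the left side is bounded away from zero. If the infimum is restricted to blind estimators, both statements hold with $\gamma_{0}$ in place of $\gamma$ in the conditions and the rate, the class $\cG$ being unchanged.
\end{thm}

On the smooth ball $B^{r}_{\infty,\infty}(M)$ the minimax rate is $n^{-\lambda}$. The next theorem shows that, among the estimators attaining this rate, $\hat f_{n}$ has the best rate on all balls with $\alpha\le r$ simultaneously.

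\begin{thm}\label{adapt}
(a) For all $0<\alpha\le r$, $1\le s,t\le\infty$ and $M>0$,
\[
\sup_{\cG}\ \sup_{f\in B^{\alpha}_{s,t}(M)}\bE\|\hat f_{n}-f\|_{n}^{2}\le CR^{\rm ad}_{n}(\gamma).
\]
(b) Let $\hat f$ be any sequence of estimators whose risk at $f=0$ is $O(n^{-\lambda})$ uniformly over $\cG$. Then, for the same range of parameters and in the normal model,
\[
\sup_{f\in B^{\alpha}_{s,t}(M)}\bE\|\hat f-f\|_{n}^{2}\ge cR^{\rm ad}_{n}(\gamma).
\]
(c) With $R_{n}^{\rm ad}(\gamma_{0})$ in place of $R_{n}^{\rm ad}(\gamma)$, part (a) holds for the blind version of $\hat f_{n}$ and part (b) holds for every blind $\hat f$.
\end{thm}

\begin{rem}
The lower bounds use only mixtures of two centered normal laws. They therefore remain valid if the covariates are required to be elliptical and the error density symmetric and smooth, as in \citet{levine}.
\end{rem}

\begin{cor}\label{threshold}
If \eqref{new} holds, then for all $\gamma_{0}$ and $\gamma$ both $\hat f_{n}$ and its blind version attain the rate $G_{n}$. If \eqref{new} fails, the minimax risk in Theorem \ref{minimax} is of order $G_{n}$ if and only if $\gamma w\ge2\alpha$. In that range, $R_{n}^{\rm ad}(\gamma)\asymp G_{n}$ if and only if $\gamma w\ge2\alpha$ and $\gamma\ge2+2\lambda(2\alpha+q)/q$.
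\end{cor}

For $s<2$, the number of moments needed for the classical rate is therefore discontinuous in $\alpha$. At the threshold \eqref{new} any positive number suffices. Just below it, more than $2+4\alpha/q$ are needed.

The results also cover the total variation ball $TV(M)$. It consists of the arrays with $\|f\|_{1,n}\le M$ and $\sum|f_{\bi}-f_{\bk}|\le Mn^{1-1/q}$, where the sum is over the edges of the grid.

\begin{cor}\label{tv}
Theorems \ref{minimax} and \ref{adapt} hold for $TV(M)$ with $\alpha=s=1$. In particular, for $q\ge2$ the minimax risk is of order $n^{-(\gamma-2)/\{q(\gamma-1)\}}$ if $\gamma>2$, and it does not tend to zero if $\gamma\le2$.
\end{cor}

\begin{rem}
Take $q=2$, $\gamma=3$ and $r=1$. The minimax rate over $TV(M)$ is $n^{-1/4}$, but $W_{n}=S_{n}=1$. Hence an estimator that attains the rate $n^{-1/2}$ for Lipschitz images, uniformly over $\cG$, cannot be uniformly consistent over $TV(M)$, even when the errors are normal.
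\end{rem}

The last result returns to the loss and the sampling scheme of \citet{levine}.

\begin{prop}\label{integrated}
In model \eqref{model2}, every estimator has maximal integrated risk $\sup_{f\in B^{\alpha}_{s,t}(M)}\bE\|\hat f-f\|_{2}^{2}\ge c(G_{n}+W_{n})$, already in the normal model. If $w>0$, a piecewise polynomial extension of $\hat f_{n}$ attains this rate uniformly over $\cG$. If $\alpha>q/s$ and the data follow \eqref{model1} with point values and $a=0$, such an extension has integrated risk $O(G_{n})$, uniformly over the ball and $\cG$.
\end{prop}

For point values, then, \eqref{old} can be replaced by $\alpha>q/s$, and the logarithmic factor for $s<2$ can be removed.

\section{Discussion and further questions}\label{Section4}

Under \eqref{new}, absorbing the linear component into the error costs nothing in rate. Below the threshold it can be expensive. Over $TV(M)$ with $q\ge2$ and $\gamma_{0}\le2<\gamma$, no blind estimator is uniformly consistent, although the minimax risk decreases polynomially. One least squares fit in Step 4 removes the difference.

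Our estimator uses the constants in Assumption \ref{asm}, and its numerical constants were chosen for the proofs. A practical calibration remains to be done. We have treated only global risk, polynomial tails and isotropic balls. For exponential tails and $w\le0$, the problem is to find the right power of $\log n$, which our bounds do not resolve. Anisotropic balls would also require a choice of the shape of the bins in Step 1.

\section{Appendix}

The constants $C,c>0$ may change from line to line. We write $x\wedge y=\min(x,y)$, and operations on arrays act coordinatewise. We abbreviate $V_{n}(\gamma)$ to $V_{n}$, and similarly for $S_{n}$, $R_{n}$ and $R_{n}^{\rm ad}$. For $s\le2$ put
\[
\sigma=\alpha/q,\qquad A_{n}=n^{1/s-\sigma},\qquad \tau_{*}=n^{s\sigma/(\gamma-s)}\quad(\gamma>2).
\]
Then
\begin{equation}\label{ident}
W_{n}=n^{-s\sigma}A_{n}^{2-s}=\frac{A_{n}^{2}}{n},\qquad V_{n}=n^{-s\sigma}\tau_{*}^{2-s}=\tau_{*}^{2-\gamma},\qquad S_{n}=\frac{\bar\tau^{2}}{n}.
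\end{equation}

Let $\bV_{j}$ be the space $\bV_{\Pi}$ for the partition into cubes of level $j$. Let $\cA^{\alpha}_{s}(M)$ be the set of arrays $f$ with $\|f\|_{s,n}\le M$ for which there are $g_{j}\in\bV_{j}$ with
\[
\|f-g_{j}\|_{s,n}\le M2^{-j\alpha},\qquad 0\le j\le J .
\]
We take $g_{J}=f$. By Whitney's inequality \citep{dp}, for $f\in L_{s}$ and every $j\ge0$ there is a function $F_{j}$, polynomial on each cube of level $j$, with $\|f-F_{j}\|_{s}\le C\omega_{r+1}(f,2^{-j})_{s}$. Cell averaging maps $F_{j}$ into $\bV_{j}$ for $j\le J$, and by Jensen's inequality it is a contraction from $\|\cdot\|_{s}$ to $\|\cdot\|_{s,n}$. The array of any $f\in B^{\alpha}_{s,t}(M)$ therefore lies in $\cA^{\alpha}_{s}(CM)$.

The upper bounds on the grid use only this fact. Since $\cA^{\alpha}_{s}(M)\subset\cA^{\alpha}_{2}(M)$ for $s>2$, we assume in their proofs that $f\in\cA^{\alpha}_{s}(M)$ with $1\le s\le2$. We begin with a discrete form of the adaptive approximation of \citet{bs}.

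\begin{lem}\label{approx}
Let $s\le\mu<\infty$ and $w_{\mu}=\alpha-q/s+q/\mu>0$. For every real $N\ge1$ there are a partition $\Pi$ with $|\Pi|\le CN$ and an array $g\in\bV_{\Pi}$ with $\|f-g\|_{\mu,n}\le CN^{-\sigma}$. Moreover, whatever the sign of $w$,
\begin{equation}\label{size}
\|f\|_{n}^{2}\le C(1+n^{1-2\sigma})\log^{2}n .
\end{equation}
\end{lem}

\begin{proof}
The array $v_{k}=g_{k+1}-g_{k}$ is polynomial on each cube $D'$ of level $k+1$. By \eqref{poly},
\[
\|v_{k}1_{D'}\|_{\mu,n}\le C2^{kq(1/s-1/\mu)}\|v_{k}1_{D'}\|_{s,n}.
\]
Since $s\le\mu$, a cube $D$ of level $j\le k$ satisfies $\|v_{k}1_{D}\|_{\mu,n}^{s}\le\sum_{D'\subset D}\|v_{k}1_{D'}\|^{s}_{\mu,n}$. Summing over the cubes of level $j$, we get
\begin{equation}\label{level}
\Big(\sum_{D}\|v_{k}1_{D}\|_{\mu,n}^{s}\Big)^{1/s}\le C2^{-kw_{\mu}} .
\end{equation}
This holds for either sign of $w_{\mu}$. Taking $\mu=2$ and $j=0$, and using $\|g_{0}\|_{n}\le2\Lambda M$ and $w\ge\alpha-q/2$, we obtain \eqref{size}.

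If $w_{\mu}>0$, summing \eqref{level} over $k\ge j$ gives $\sum_{D}\|(f-g_{j})1_{D}\|_{\mu,n}^{s}\le C2^{-jsw_{\mu}}$. Starting from the whole cube, split a cube $D$ of level $j$ into its children whenever $\|(f-g_{j})1_{D}\|_{\mu,n}>N^{-\sigma-1/\mu}$. The number of cubes split at level $j$ is at most
\[
\min\big\{2^{jq},\ CN(N2^{-jq})^{sw_{\mu}/q}\big\},
\]
and these numbers sum to at most $CN$. Let $\Pi$ be the final partition, and put $g=g_{j}$ on its cubes of level $j$. Then $|\Pi|\le CN$ and $\|f-g\|_{\mu,n}^{\mu}\le|\Pi|N^{-\mu\sigma-1}\le CN^{-\mu\sigma}$.
\end{proof}

\begin{prop}\label{local}
There are an event $\cE$ with $P(\cE^{c})\le n^{-5}$ and nonrandom arrays $o_{l}\ge0$ with $\|o_{l}\|_{s,n}\le C(\kappa_{l}/n)^{\sigma}$ such that, on $\cE$,
\[
|Q_{l,\bi}-f_{\bi}|\le b_{l}+o_{l,\bi}\qquad\text{for all }\bi\text{ and }1\le l\le L .
\]
\end{prop}

\begin{proof}
Call a site an outlier at scale $l$ if $|\rho_{\bi}|>b_{l}/(4\Lambda)$. By Markov's inequality this has probability at most $(2n^{6/\kappa_{l}})^{-4\Lambda}$. The probability that a given cube with $\kappa_{l}$ sites contains at least $\kappa_{l}/(4\Lambda)$ such outliers is at most $2^{\kappa_{l}}(2n^{6/\kappa_{l}})^{-\kappa_{l}}=n^{-6}$. Step 1 uses at most $n$ cubes. Let $\cE$ be the event that none of them contains so many outliers.

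Work on $\cE$ and fix a cube $D$ with $\kappa_{l}$ sites. On $D$ put $g=g_{J-l}$, $y=Y-g$ and $\Delta=Q_{l}-g$. The quantity $|y_{\bi}-\Delta_{\bi}|-|y_{\bi}|$ is at least $-|\Delta_{\bi}|$, and also at least $|\Delta_{\bi}|-2|y_{\bi}|$. Use the first bound at the outliers and the second elsewhere. By \eqref{poly}, the outliers carry at most a quarter of $\sum_{D}|\Delta_{\bi}|$. Since $Q_{l}$ is a minimizer,
\[
0\ge\frac12\ave_{D}|\Delta|-2\Big(\frac{b_{l}}{4\Lambda}+\ave_{D}|f-g|\Big).
\]
Applying \eqref{poly} again gives $\max_{D}|\Delta|\le b_{l}+4\Lambda\ave_{D}|f-g|$. Take $o_{l,\bi}=|f_{\bi}-g_{\bi}|+4\Lambda\ave_{D}|f-g|$ for $\bi\in D$. Its norm is at most $(1+4\Lambda)M2^{-(J-l)\alpha}$.
\end{proof}

The next proposition shows that Step 2 is accurate in a truncated loss. The tails do not affect the rate at this stage.

\begin{prop}\label{trunc}
For every $\eta>0$,
\[
\bE\,1_{\cE}\big\||\tilde f-f|\wedge1\big\|_{n}^{2}\le C\delta_{n},\qquad \delta_{n}=G_{n}+n^{-s\sigma+\eta}.
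\]
\end{prop}

\begin{proof}
\emph{A feasible competitor.} If $w>0$, apply Lemma \ref{approx} with some $\mu>2$ such that $w_{\mu}>0$, and with $N=nG_{n}$. Then $\|f-g\|_{n}^{2}\le CG_{n}$ and $N_{f-g}(1)\le CnG_{n}^{\mu/2}$.

If $w\le0$, choose $\mu\in[s,2)$ with $w_{\mu}$ positive and small, and take $N=n^{1/(1+\mu\sigma)}$. Then $|\Pi|/n$, $\||f-g|\wedge1\|_{n}^{2}$ and $N_{f-g}(1)/n$ are all at most
\[
CN^{-\mu\sigma}=Cn^{-\sigma/(1/s+w_{\mu}/q)}\le Cn^{-s\sigma+\eta/2}.
\]

Let $\cB$ be the nonrandom set of sites where $o_{L,\bi}>1$ or $|f_{\bi}-g_{\bi}|>1$, and let $|\cdot|_{*}$ be the Euclidean norm over the sites outside $\cB$. Since $\kappa_{L}\le2^{q}\log n$, we have $N_{o_{L}}(1)\le Cn^{1-s\sigma}(\log n)^{s\sigma}$. In both cases, therefore,
\begin{equation}\label{budget}
|g-f|_{*}^{2}+|\Pi|+|\cB|\log n\le Cn\delta_{n}.
\end{equation}
Refine $\Pi$ to a partition $\Pi^{*}$ in which every site of $\cB$ is a cube by itself. This can be done with $|\Pi^{*}|\le|\Pi|+2^{q}J|\cB|$. Let $g^{*}$ equal $g$ outside $\cB$ and $Q_{L}$ on $\cB$. Then $g^{*}\in\bV_{\Pi^{*}}$, and on $\cE$ it satisfies the constraint of Step 2. On $\cE$ we also have $|\tilde f_{\bi}-f_{\bi}|\le2\bar b+3$ outside $\cB$ and $|\tilde f_{\bi}-g_{\bi}^{*}|\le\bar b+2$ on $\cB$.

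\emph{The random part of the criterion.} Let
\[
\Phi(x)=\bE\big(|\rho_{\bi}-x|-|\rho_{\bi}|\big)=\int_{0}^{x}\{2P(\rho_{\bi}\le y)-1\}\,dy .
\]
By Assumption \ref{asm}, $c_{*}x^{2}\le\Phi(x)\le Cx^{2}$ for $|x|\le2\bar b+3$, where $c_{*}>0$ depends only on $\eps_{1},\eps_{2},\bar b$. Define
\[
Z(v)=\sum_{\bi\notin\cB}\big\{|\rho_{\bi}-v_{\bi}|-|\rho_{\bi}|-\Phi(v_{\bi})\big\}.
\]
By Hoeffding's inequality, $Z$ has sub-Gaussian increments with respect to $|\cdot|_{*}$, with an absolute constant. Dudley's inequality \citep[Theorem 8.1.6]{vershynin} then gives, on a linear space of dimension at most $d\ge1$,
\[
P\Big(\sup_{|v|_{*}\le R}|Z(v)|>CR(\sqrt d+\sqrt y)\Big)\le2e^{-y}\qquad(R>0,\ y\ge0).
\]
Apply this with $R=2^{m}$ and $y=x+m$ for $m=0,1,\ldots$. With probability at least $1-4e^{-x}$, we get $|Z(v)|\le\frac12c_{*}|v|_{*}^{2}+C(d+x)$ on the whole space, with $C$ depending only on $c_{*}$.

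The space $\bV_{\Pi'}+\bR f$ has dimension at most $(r+1)^{q}|\Pi'|+1$. The tree of a partition $\Pi'$ has fewer than $2|\Pi'|$ nodes and a prefix code with one bit per node, so $\sum_{\Pi'}4^{-|\Pi'|}\le1$. Replace $x$ by $x+|\Pi'|\log4$ and take a union bound. We obtain a constant $K=K(c_{*},q,r)$ and a variable $\Xi\ge0$ with $\bE\,\Xi\le C$ such that
\begin{equation}\label{uniform}
|Z(v-f)|\le\tfrac12c_{*}|v-f|_{*}^{2}+K|\Pi'|+\Xi\qquad\text{for all }\Pi'\text{ and }v\in\bV_{\Pi'} .
\end{equation}
This is the constant $K$ of Step 2.

\emph{Comparison.} On $\cE$, comparing $\tilde f$ with $g^{*}$ gives
\[
c_{*}|\tilde f-f|_{*}^{2}+Z(\tilde f-f)+K|\tilde\Pi|\le C|g-f|_{*}^{2}+Z(g-f)+K|\Pi^{*}|+(\bar b+2)|\cB| .
\]
By \eqref{uniform} and \eqref{budget}, $|\tilde f-f|_{*}^{2}\le C(n\delta_{n}+\Xi)$. The sites of $\cB$ add at most $|\cB|/n$ to the truncated loss. Taking expectations completes the proof.
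\end{proof}

From now on $\eta$ is so small that $\delta_{n}\le2R_{n}$. This is possible: if $w>0$, then $s\sigma>2\sigma/(2\sigma+1)$; if $w\le0$, then $W_{n}\ge1$ and $s<2$, so that $V_{n}$ exceeds $n^{-s\sigma}$ by at least a power of $n$.

We will use the following property of the projection $p_{I}$ onto an interval $I$ of length $2b$:
\begin{equation}\label{proj}
|p_{I}(x)-y|\le|p_{I}(y)-y|+|p_{I}(x)-p_{I}(y)|\le\operatorname{dist}(y,I)+\big(|x-y|\wedge2b\big).
\end{equation}

\begin{prop}\label{pyramid}
Let $e=|\check f-f|$. On $\cE$, for $1\le l\le L$ and $x\ge4b_{l}$,
\begin{equation}\label{count}
N_{e}(x)\le C\kappa_{l}^{s\sigma}(A_{n}/x)^{s}.
\end{equation}
For every nonrandom $x\in(0,\infty]$,
\begin{equation}\label{cap}
\bE\,1_{\cE}\|e\wedge x\|_{n}^{2}\le C\delta_{n}+Cn^{-s\sigma}(x\wedge A_{n})^{2-s}.
\end{equation}
\end{prop}

\begin{proof}
Put $O_{l}=o_{1}+\cdots+o_{l}$, so that $\|O_{l}\|_{s,n}\le C(\kappa_{l}/n)^{\sigma}$. On $\cE$ we have $\operatorname{dist}(f_{\bi},I_{l,\bi})\le o_{l,\bi}$. Apply \eqref{proj} to each projection in Step 3, keeping the truncation only at the scales $L$ and $l$. This gives
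\begin{equation}\label{chain}
e\le O_{l}+\Big(\big\{O_{L}+\big(|\tilde f-f|\wedge2b_{L}\big)\big\}\wedge2b_{l}\Big).
\end{equation}
In particular $e\le O_{l}+2b_{l}$, and \eqref{count} follows from Markov's inequality.

For \eqref{cap}, fix $l$, independent of $n$, such that $b_{l}\le n^{\eta/2}$ for large $n$. By \eqref{chain},
\[
e\wedge x\le(O_{l}\wedge x)+(O_{L}\wedge2b_{l})+\big(|\tilde f-f|\wedge2\bar b\big).
\]
Since $\max_{\bi}O_{l,\bi}\le n^{1/s}\|O_{l}\|_{s,n}\le CA_{n}$, the first term has squared norm at most $Cn^{-s\sigma}(x\wedge A_{n})^{2-s}$. The second has squared norm at most $(2b_{l})^{2-s}\|O_{L}\|_{s,n}^{s}\le Cn^{-s\sigma+\eta}$. Proposition \ref{trunc} covers the third.
\end{proof}

We now prepare the lower bounds. Let $\psi$ be a smooth function with compact support in $(0,1)^{q}$. For coefficients $v_{\bk}$ indexed by the cubes of level $j$, the function $F=\sum_{\bk}v_{\bk}\psi(2^{j}\cdot-\bk)$ satisfies
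\begin{equation}\label{bumps}
\|F\|_{B^{\alpha}_{s,t}}\le C2^{j\alpha}\Big(2^{-jq}\sum_{\bk}|v_{\bk}|^{s}\Big)^{1/s}.
\end{equation}
Indeed, the bumps have disjoint supports, so $\omega_{r+1}(F,h)_{s}\le C\{1\wedge(2^{j}h)^{r+1}\}\|F\|_{s}$. Unless stated otherwise we take $\int\psi=1$.

For an estimator $\hat f$, let $\mathcal R_{0}$ be the supremum over $\cG$ of its risk at $f=0$. Let $\mathcal R_{1}$ be the supremum over $B^{\alpha}_{s,t}(M)$ of its risk in the normal model.

\begin{prop}\label{lower}
Every estimator has $\mathcal R_{1}\ge cG_{n}$. If $s\le2$, there are $c_{0},c_{1}\in(0,1)$ such that
\begin{equation}\label{key}
(1\wedge n\pi)\,\mathcal R_{1}+\mathcal R_{0}\ge\pi A^{2}/4
\end{equation}
whenever $A\ge1$, $0<\pi\le c_{0}A^{-\gamma}$ and $(n\pi+1)A^{s}\le c_{1}A_{n}^{s}$. For blind estimators, $\gamma$ may be replaced by $\gamma_{0}$.
\end{prop}

\begin{proof}
The first bound is standard. Take $j\le J$ with $2^{jq}\asymp nG_{n}$, and coefficients $v_{\bk}=\pm c2^{-j\alpha}$ with independent fair signs. By \eqref{bumps} the functions lie in the ball. The arrays of the bumps $\psi(2^{j}\cdot-\bk)$ have disjoint supports, and their squared norms lie between $2^{-jq}$ and $2^{-jq}\|\psi\|_{2}^{2}$. We thus face $2^{jq}$ independent normal means, each of size comparable to the noise level $n^{-1/2}$. The Bayes risk is at least $c2^{jq}/n$.

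For \eqref{key}, let $v_{\bi}=A\chi_{\bi}\zeta_{\bi}$, where the $\chi_{\bi}$ are Bernoulli$(\pi)$, the $\zeta_{\bi}$ are standard normal, and all are independent. The function $F_{v}=\sum_{\bi}v_{\bi}\psi(2^{J}\cdot-\bi)$ has cell averages $v_{\bi}$. Generate data from the normal model with $f=F_{v}$. Unconditionally, the responses are independent of the covariates and are i.i.d.\ with law
\[
h_{\pi,A}=(1-\pi)N(0,1)+\pi N(0,1+A^{2}).
\]
The data have the same law when $f=0$, $\beta=0$ and $\xi_{\bi}\sim h_{\pi,A}$. The absolute moment of order $\gamma$ of $h_{\pi,A}$ is at most $1+2^{\gamma/2}\pi A^{\gamma}$ times the normal one, and likewise for $\gamma_{0}$. Its density on $[-\eps_{2},\eps_{2}]$ lies between $(1-\pi)\phi(\eps_{2})$ and $\phi(0)$. For small $c_{0}$ this model belongs to $\cG$, so that $\bE\|\hat f\|_{n}^{2}\le\mathcal R_{0}$.

For a blind estimator only the law of the responses has to be matched. Take $f=0$, $\xi_{\bi}\sim N(0,1/2)$, a unit vector $\beta$, and
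\[
X_{\bi}\sim(1-\pi)N(0,I_{p}/2)+\pi N\big(0,(1/2+A^{2})I_{p}\big).
\]
Then $\rho_{\bi}\sim h_{\pi,A}$, and the model belongs to $\cG$ as soon as $\pi\le c_{0}A^{-\gamma_{0}}$. Again $\bE\|\hat f\|_{n}^{2}\le\mathcal R_{0}$.

Let $\Omega$ be the event that $v\ne0$ and $\sum_{\bi}|v_{\bi}|^{s}\le4(n\pi+1)A^{s}$. Then $P(\Omega)\le1\wedge n\pi$. By \eqref{bumps}, $F_{v}$ lies in the ball on $\Omega$ if $c_{1}$ is small. Fix a site $\bi$. The event $\Omega$ occurs if $\chi_{\bi}=1$, $0<|\zeta_{\bi}|\le2$ and $\sum_{\bk\ne\bi}|v_{\bk}|^{s}\le4n\pi A^{s}$. The last condition has probability at least $3/4$ by Markov's inequality, and $\bE\,\zeta_{\bi}^{2}1(|\zeta_{\bi}|\le2)>2/3$. Hence
\[
\frac{\pi A^{2}}{2}\le\bE\,1_{\Omega}\|v\|_{n}^{2}\le2\,\bE\,1_{\Omega}\|\hat f-v\|_{n}^{2}+2\,\bE\|\hat f\|_{n}^{2}\le2P(\Omega)\mathcal R_{1}+2\mathcal R_{0}.\qedhere
\]
\end{proof}

\medskip
\noindent{\bf Proof of Theorem \ref{minimax}.}
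\emph{Upper bound.} We have $|f_{\bi}|\le Mn\le n^{2}$. The final truncation therefore does not increase the error, and $\cE^{c}$ contributes at most $4n^{4}\cdot n^{-5}$ to the risk. If Step 4 is omitted, \eqref{cap} with $x=\infty$ bounds the risk by $C(\delta_{n}+W_{n})$. This is enough when $W_{n}\le V_{n}$, and in particular when $\gamma\le2$.

Let $\gamma>2$. Then $Y^{\circ}=f+\xi-z$ with $z=H(f+\xi)$. Changing the sign of $X_{\bi}$ changes the sign of $H_{\bi\bk}$ for $\bk\ne\bi$, so these entries have mean zero. The diagonal entries are identically distributed and sum to at most $p$. Thus
\begin{equation}\label{hat}
\bE H_{\bi\bi}\le p/n,\qquad \bE\|Hv\|_{n}^{2}\le(p/n)\,\bE\|v\|_{n}^{2}
\end{equation}
for every array $v$ independent of the covariates. Together with \eqref{size} this gives
\begin{equation}\label{z}
\bE\|z\|_{n}^{2}\le C(n^{-1}+n^{-2\sigma})\log^{2}n\le CG_{n}/\log n .
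\end{equation}
By \eqref{proj}, Step 4 with any radius $\tau$, random or not, produces an estimator with
\begin{equation}\label{last}
|\hat f-f|\le(|\xi|-\tau)_{+}+|z|+(e\wedge2\tau).
\end{equation}
For nonrandom $x>0$ we have
\begin{equation}\label{tail}
\bE\,\xi_{\bi}^{2}1(|\xi_{\bi}|\ge x)\le\Gamma x^{2-\gamma}.
\end{equation}
Take $\tau=\tau_{*}$. Then \eqref{ident}, \eqref{cap} and \eqref{z}--\eqref{tail} bound the risk by $C(\delta_{n}+V_{n})$. This is enough when $V_{n}\le W_{n}$.

\emph{Lower bound.} The maximal risk is at least $(\mathcal R_{0}+\mathcal R_{1})/2$, and $\mathcal R_{1}\ge cG_{n}$. If $s\ge2$ or $\sigma\ge1/s$, then $W_{n}\le G_{n}$ and nothing more is needed. Otherwise $A_{n}\to\infty$, and we apply \eqref{key} with a small constant $\theta>0$ as follows.
\begin{itemize}
\item If $A_{n}^{\gamma}\le n$, take $A=\theta A_{n}$ and $\pi=c_{0}/n$. Then $\mathcal R_{0}+\mathcal R_{1}\ge cW_{n}$. This case includes $\gamma\le2$, $w>0$.
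\item If $A_{n}^{\gamma}>n$ and $\gamma>2$, then $A_{n}^{\gamma-s}>n^{s\sigma}$, so $\tau_{*}<A_{n}$. Take $A=\theta\tau_{*}$ and $\pi=c_{0}\tau_{*}^{-\gamma}$. As $n\tau_{*}^{s-\gamma}=A_{n}^{s}$, we have $(n\pi+1)A^{s}\le2\theta^{s}A_{n}^{s}$. Hence $\mathcal R_{0}+\mathcal R_{1}\ge cV_{n}$.
\item If $\gamma\le2$ and $w\le0$, then $A_{n}\ge\sqrt n$. Take $A=\theta\sqrt n$ and $\pi=c_{0}/n$. Then $\mathcal R_{0}+\mathcal R_{1}\ge c$.
\end{itemize}

For blind estimators, put $H=0$ in the upper bound and read $\rho,\gamma_{0}$ for $\xi,\gamma$. In the lower bound use the last statement of Proposition \ref{lower}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{adapt}.}
\emph{Part (a).} The case $\gamma\le2$ was settled in the preceding proof. Let $\gamma>2$, and note that $\bar\tau^{2-\gamma}=n^{-\lambda}\le G_{n}$ and $|\cT|\le C\log n$. We use \eqref{last} with $\tau=\hat\tau$. In view of \eqref{z}, it remains to bound its first and third terms on $\cE$.

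\emph{The first term.} Fix a site $\bi$. We show that
\begin{equation}\label{false}
\bE\,1_{\cE}\,\xi_{\bi}^{2}1(|\xi_{\bi}|>\hat\tau)\le CR_{n}.
\end{equation}
By \eqref{tail}, the event $\hat\tau=\bar\tau$ contributes at most $\Gamma n^{-\lambda}$. Otherwise \eqref{trigger} holds at $\tau=\hat\tau$. Write $z=z'+z''$, where $z''$ is $\xi_{\bi}$ times the $\bi$th column of $H$. Then $z'$ is independent of $\xi_{\bi}$ and also satisfies \eqref{z}. Since $|Y^{\circ}-\check f|\le e+|\xi|+|z'|+|z''|$, at least one array $v\in\{e,\xi,z',z''\}$ has $N_{v}(\tau)>k(\tau)$. We bound the contribution of each case to \eqref{false}.

(i) Suppose $N_{e}(\tau)>k(\tau)$. As $k(\tau)\ge n\tau^{-\gamma}$, the bound \eqref{count} with $l=L$ gives $\tau^{\gamma-s}\ge c(n/\log n)^{s\sigma}$. Hence $\tau\ge4b_{l}$ for a sufficiently large fixed $l$. With this $l$, \eqref{count} gives $k(\tau)\le C(A_{n}/\tau)^{s}$. Since $k(\tau)\ge\max(n\tau^{-\gamma},1)$, it follows that $c\tau_{*}\le\tau\le CA_{n}$. So this case can occur only if $V_{n}\le CW_{n}$, by \eqref{ident}. By \eqref{tail} it then contributes at most $CV_{n}\le CR_{n}$.

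(ii) Suppose $N_{\xi}(\tau)>k(\tau)$. Then more than $k(\tau)-1$ sites $\bk\ne\bi$ have $|\xi_{\bk}|>\tau$. Their number is binomial with mean at most $\Gamma n\tau^{-\gamma}$, and $k(\tau)-1\ge\max(6\Gamma n\tau^{-\gamma},\bar\tau/\tau)$. By Chernoff's bound this event has probability at most $2^{-\bar\tau/\tau}$. It is independent of $\xi_{\bi}$, so the contribution is at most
\[
\sum_{\tau\in\cT}\Gamma\tau^{2-\gamma}2^{-\bar\tau/\tau}\le C\bar\tau^{2-\gamma}.
\]

(iii) Suppose $N_{z'}(\tau)>k(\tau)$. Then $\|z'\|_{n}^{2}\ge\Gamma\tau^{2-\gamma}$. By independence and Markov's inequality, the contribution is at most
\[
\sum_{\tau\in\cT}\Gamma\tau^{2-\gamma}P\big(\|z'\|_{n}^{2}\ge\Gamma\tau^{2-\gamma}\big)\le|\cT|\,\bE\|z'\|_{n}^{2}\le CG_{n}.
\]

(iv) Suppose $N_{z''}(\tau)>k(\tau)$. Then $k(\tau)<n$, and
\[
\xi_{\bi}^{2}H_{\bi\bi}=n\|z''\|_{n}^{2}\ge\tau^{2}k(\tau)\ge\max\{1,\tau^{2}k(\tau)^{2}/n\}\ge\max\{1,\bar\tau^{2}/n\}.
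\]
Apply \eqref{tail} conditionally on the covariates. If $\gamma\le4$, Jensen's inequality and \eqref{hat} bound the contribution by $\Gamma\,\bE(nH_{\bi\bi}/\bar\tau^{2})^{(\gamma-2)/2}\le C\bar\tau^{2-\gamma}$. If $\gamma>4$, it is at most $\Gamma\,\bE H_{\bi\bi}^{(\gamma-2)/2}\le\Gamma p/n$, because $0\le H_{\bi\bi}\le1$. This proves \eqref{false}.

\emph{The third term.} By \eqref{cap} with $x=\infty$,
\begin{equation}\label{miss1}
\bE\,1_{\cE}\|e\wedge2\hat\tau\|_{n}^{2}\le C(\delta_{n}+W_{n}).
\end{equation}
For a second bound, suppose that $e_{\bi}\wedge2\hat\tau>12\tau_{*}$. Choose $\tau=\bar\tau2^{-m}$, with $m$ an integer, so that $6\tau<e_{\bi}\wedge2\hat\tau\le12\tau$. Then $\tau_{*}<\tau<\hat\tau$, and $\tau\in\cT$ because $\tau_{*}\ge4b_{L}$ for large $n$. Therefore
\[
\|e\wedge2\hat\tau\|_{n}^{2}\le\|e\wedge12\tau_{*}\|_{n}^{2}+\frac{144}{n}\sum_{\tau\in\cT,\ \tau_{*}<\tau<\hat\tau}\tau^{2}N_{e}(6\tau).
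\]
For $\tau<\hat\tau$ the inequality \eqref{trigger} fails, so $N_{e}(6\tau)\le4k(\tau)+N_{\xi}(\tau)+N_{z}(\tau)$. Insert this and extend the sum to all $\tau\in\cT$ above $\tau_{*}$. We have $\bE N_{\xi}(\tau)\le k(\tau)$, and summing geometric series gives
\[
\frac1n\sum_{\tau\in\cT,\ \tau>\tau_{*}}\tau^{2}k(\tau)\le C\Big(\tau_{*}^{2-\gamma}+\frac{\bar\tau^{2}}{n}\Big),\qquad
\frac1n\sum_{\tau\in\cT}\tau^{2}N_{z}(\tau)\le\frac43\|z\|_{n}^{2}.
\]
With \eqref{ident}, \eqref{cap} and \eqref{z}, this shows that the left side of \eqref{miss1} is also at most $C(\delta_{n}+V_{n}+S_{n})$. The smaller of the two bounds is at most $CR_{n}^{\rm ad}$, which proves (a).

\emph{Part (b).} By hypothesis and Proposition \ref{lower},
\[
\mathcal R_{0}\le Cn^{-\lambda}\le CG_{n}\le C\mathcal R_{1}.
\]
As before, we may assume that $s<2$ and $A_{n}\to\infty$. For $\gamma>2$, the preceding proof showed that $\mathcal R_{0}+\mathcal R_{1}\ge cR_{n}$, and hence $\mathcal R_{1}\ge cR_{n}$. Put $\bar\tau=\infty$ if $\gamma\le2$. For every $\gamma$ it now suffices to prove
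\begin{equation}\label{single}
\mathcal R_{1}\ge c(W_{n}\wedge S_{n})=c(A_{n}\wedge\bar\tau)^{2}/n .
\end{equation}
Apply \eqref{key} with $A=\theta(A_{n}\wedge\bar\tau)$ and $\pi=c_{0}(n^{-1}\wedge A^{-\gamma})$, where $\theta>0$ is a small constant.

If $\pi=c_{0}/n$, we get $\mathcal R_{0}+\mathcal R_{1}\ge c_{0}A^{2}/(4n)$, and \eqref{single} follows.

Otherwise $\pi A^{2}=c_{0}A^{2-\gamma}$. This is at least $c_{0}$ if $\gamma\le2$, and at least $c_{0}\theta^{2-\gamma}n^{-\lambda}$ if $\gamma>2$. In both cases $\pi A^{2}\ge8\mathcal R_{0}$ when $\theta$ is small and $n$ is large. Then \eqref{key} gives $n\pi\mathcal R_{1}\ge\pi A^{2}/8$, which is \eqref{single}.

Part (c) follows by the substitutions made at the end of the preceding proof. \qed

\medskip
\noindent{\bf Proof of Corollaries \ref{threshold} and \ref{tv}.}
The inequality $W_{n}\le G_{n}$ is equivalent to \eqref{new}. Suppose that it fails. Then $s<2$ and $w<\alpha$, so $\gamma w\ge2\alpha$ forces $\gamma>2$. For $\gamma>2$, the inequality $V_{n}\le G_{n}$ reads $s(\gamma-2)(2\sigma+1)\ge2(\gamma-s)$, which is $\gamma w\ge2\alpha$. The inequality $S_{n}\le G_{n}$ reads $2\lambda/(\gamma-2)\le1/(2\sigma+1)$. This proves Corollary \ref{threshold}.

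On a cube $D$ with $m$ sites per side, averaging one coordinate at a time shows that $\sum_{\bi\in D}|f_{\bi}-\ave_{D}f|$ is at most $m$ times the sum of $|f_{\bi}-f_{\bk}|$ over the edges in $D$. Hence $TV(M)\subset\cA^{1}_{1}(M)$, and the upper bounds apply. Conversely, the array of cell averages of a function $F$ has edge sum at most $Cn^{1-1/q}\|\nabla F\|_{1}$, and $B^{1}_{1,1}$ embeds in the Sobolev space $W^{1}_{1}$. So $TV(M)$ contains the arrays of $B^{1}_{1,1}(cM)$, and the lower bounds apply. Finally, for $q\ge2$ we have $w\le0$ and $G_{n}\le n^{-1/q}$, so that $R_{n}\asymp V_{n}$ when $\gamma>2$. \qed

\medskip
\noindent{\bf Proof of Proposition \ref{integrated}.}
The integrated loss dominates the loss of the cell averages, which gives the lower bound $cG_{n}$. For $s\le2$, take a nonzero $\psi$ with $\int\psi=0$ in \eqref{bumps}. The functions $\pm cA_{n}\psi(2^{J}\cdot)$ lie in the ball, have the same cell averages, and are at squared distance at least $cW_{n}$. For $s>2$ we have $W_{n}\le G_{n}$.

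For the upper bound, fix $l_{0}$ with $2^{l_{0}}>r$ and put $j=J-l_{0}$. Given an array $v$, let $\mathcal Iv$ be, on each cube of level $j$, the polynomial whose cell averages fit $v$ best in least squares. By equivalence of norms, $\|\mathcal Iv\|_{2}\le C\|v\|_{n}$. The map $\mathcal I$ is linear and recovers the Whitney approximation $F_{j}$ from its array. Therefore
\[
\|\mathcal I\hat f_{n}-f\|_{2}\le C\|\hat f_{n}-f\|_{n}+C\|f-F_{j}\|_{n}+\|f-F_{j}\|_{2}.
\]
With $s'=s\wedge2$, the middle norm is at most $n^{1/s'-1/2}\|f-F_{j}\|_{s',n}\le CW_{n}^{1/2}$. Equivalence of norms on polynomials also gives $\|F_{k+1}-F_{k}\|_{2}\le C2^{-kw}$, so the last norm is at most $CW_{n}^{1/2}$ when $w>0$. Theorem \ref{adapt} now gives the rate $G_{n}+W_{n}$.

Finally let $\alpha>q/s$, and form all arrays, and the map $\mathcal I$, from point values. The $F_{k}$ converge uniformly to the continuous function $f$, and
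\[
\|F_{k+1}-F_{k}\|_{s,n}\le C\max\{1,2^{(k-J)q/s}\}\,2^{-k\alpha}.
\]
Summing over $k\ge j$ gives $\|f-F_{j}\|_{s,n}\le C2^{-j\alpha}$ for every $j\le J$. The array $(f(U_{\bi}))$ thus lies in $\cA^{\alpha}_{s}(CM)$, and the same argument applies. In this range $w>0$ and $W_{n}\le G_{n}$. \qed

\begin{thebibliography}{99}

\bibitem[Abramovich et~al.(2006)]{abdj}
Abramovich, F., Benjamini, Y., Donoho, D.~L., and Johnstone, I.~M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.}, 34:584--653.

\bibitem[Akakpo(2012)]{akakpo}
Akakpo, N. (2012). Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. \emph{Math. Methods Statist.}, 21:1--28.

\bibitem[Averkamp and Houdr\'e(2005)]{ah}
Averkamp, R. and Houdr\'e, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. \emph{Ann. Statist.}, 33:2164--2193.

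\bibitem[Birman and Solomyak(1967)]{bs}
Birman, M.~Sh. and Solomyak, M.~Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.}, 2:295--317.

\bibitem[Brown et~al.(2008)]{bcz}
Brown, L.~D., Cai, T.~T., and Zhou, H.~H. (2008). Robust nonparametric estimation via wavelet median regression. \emph{Ann. Statist.}, 36:2055--2084.

\bibitem[Brown and Low(1996)]{bl}
Brown, L.~D. and Low, M.~G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24:2524--2535.

\bibitem[Cai and Zhou(2009)]{cz}
Cai, T.~T. and Zhou, H.~H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. \emph{Ann. Statist.}, 37:3204--3235.

\bibitem[Comminges et~al.(2021)]{ccnt}
Comminges, L., Collier, O., Ndaoud, M., and Tsybakov, A.~B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.}, 49:1347--1377.

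\bibitem[DeVore and Popov(1988)]{dp}
DeVore, R.~A. and Popov, V.~A. (1988). Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.}, 305:397--414.

\bibitem[Donoho(1997)]{donoho}
Donoho, D.~L. (1997). CART and best-ortho-basis: a connection. \emph{Ann. Statist.}, 25:1870--1911.

\bibitem[Donoho and Johnstone(1998)]{dj}
Donoho, D.~L. and Johnstone, I.~M. (1998). Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.}, 26:879--921.

\bibitem[Donoho and Yu(2000)]{dy}
Donoho, D.~L. and Yu, T. P.-Y. (2000). Nonlinear pyramid transforms based on median-interpolation. \emph{SIAM J. Math. Anal.}, 31:1030--1061.

\bibitem[Goldenshluger and Nemirovski(1997)]{gn}
Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.}, 6:135--170.

\bibitem[H\"utter and Rigollet(2016)]{hr}
H\"utter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. In \emph{Proceedings of the 29th Conference on Learning Theory}.

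\bibitem[Johnstone and Silverman(2005)]{js}
Johnstone, I.~M. and Silverman, B.~W. (2005). Empirical Bayes selection of wavelet thresholds. \emph{Ann. Statist.}, 33:1700--1752.

\bibitem[Levine(2017)]{levine}
Levine, M. (2017). Robust functional estimation in the multivariate partial linear model. arXiv:1712.08977.

\bibitem[Li and Neykov(2026)]{ln}
Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

\bibitem[Madrid Padilla and Chatterjee(2021)]{pc1}
Madrid Padilla, O.~H. and Chatterjee, S. (2021). Quantile regression by dyadic CART. arXiv:2110.08665.

\bibitem[Madrid Padilla and Chatterjee(2022)]{pc2}
Madrid Padilla, O.~H. and Chatterjee, S. (2022). Risk bounds for quantile trend filtering. \emph{Biometrika}, 109:751--768.

\bibitem[Sadhanala et~al.(2016)]{swt}
Sadhanala, V., Wang, Y.-X., and Tibshirani, R.~J. (2016). Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. In \emph{Advances in Neural Information Processing Systems 29}.

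\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}
\end{document}
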